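\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Planar Local Bifurcations and High-Connectivity Chaos\\ in Jansen and Rit's Neural Mass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\tableofcontents
\vspace{.7cm}
\hrule
\vspace{.7cm}

\section*{Abstract}
{\bf
Jansen and Rit's model of a cortical column is six-dimensional, but its familiar bifurcation diagrams resemble those of a planar system, and irregular spikes are usually obtained from it by adding noise. We ask whether the model with constant input is in fact planar. Locally it is: if inhibition is slower than excitation, then for all gains and inputs exactly two eigenvalues of each equilibrium lie to the right of minus the inhibitory decay rate. Globally it is not. We let the total connectivity grow, lower one connection probability to a suitably tuned value, adjust the input, and keep all other parameters standard. The rescaled spike-to-spike map then converges in $C^3$ to the H\'enon family with zero Jacobian. In this regime a single noiseless column has horseshoes and, for a set of inputs of positive measure, strange attractors with physical SRB measures. The result is asymptotic and gives no explicit connectivity threshold.
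}

\section{Introduction}

Between seizures, the electroencephalogram (EEG) of an epileptic patient often shows spikes at irregular times. Neural mass models describe such signals by the mean activity of a few interacting populations. The model of Jansen and Rit \cite{JR} has a pyramidal population with one excitatory and one inhibitory feedback loop. With a constant input it is known to produce steady states, alpha waves and periodic spikes \cite{GF}.

Touboul and Faugeras \cite{TF} computed its bifurcations in two parameters (see also \cite{TWCF,SKAK}). Every bifurcation they found also occurs in the plane, and they proposed a planar normal form as a minimal model of the EEG. They obtained irregular spikes by adding noise, and they modelled pathological hyperinnervation by an increase of the total connectivity $j$. Their study suggests a question: \emph{is the model really planar, or can a single column spike irregularly on its own?}

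Without the excitatory loop the model reduces to a monotone cyclic feedback system, to which the Poincar\'e--Bendixson theorem of Mallet-Paret and Smith applies \cite{MPS}. That theorem does not cover two loops. Chaos has been observed numerically in a periodically forced column \cite{SKSHA}, in coupled columns \cite{HZMZ}, and in Liley's model \cite{VL}. We know of no earlier demonstration of chaos in a single autonomous Jansen--Rit column. The work closest to ours in method is that of Mahdi, Sieber and Tsaneva-Atanasova \cite{MST}. They pass to a limit in which the sigmoids become switches, and explain the transition from alpha to delta cycles as a grazing bifurcation.

Our answer has two parts. When inhibition is slower than excitation, all bifurcations of equilibria are planar, whatever the other parameters (Theorem~\ref{th:gap}). Nevertheless, with the standard time constants, synaptic amplitudes and sigmoid, the model is chaotic for every sufficiently large $j$, provided that the input and the connection probability $\alpha_3$ are suitably chosen (Theorems~\ref{th:henon} and~\ref{th:chaos}). The value of $\alpha_3$ that we need is below $0.034$, whereas the standard one is $0.25$.

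The mechanism is as follows. At large $j$ a spike saturates both populations of interneurons, and the column then recovers along a profile that hardly depends on the past. Because the postsynaptic potential is $te^{-t}$ and not a pure exponential, the profile keeps a trace of order $(\log j)^{-2}$ of the size of the last spike. At a critical value of $\alpha_3$ the profile has a flat shoulder. If the firing threshold lies on this shoulder, the trace is amplified and folded.

Section~\ref{sec:model} recalls the model, and section~\ref{sec:fixed} treats its equilibria. Section~\ref{sec:large} derives the spike-to-spike map, whose dynamics is described in section~\ref{sec:appl}. Two technical proofs are in the appendices.

\section{Jansen and Rit's model}\label{sec:model}

\paragraph{Equations of the model}
For $c>0$ write $L_c=(D+c)^2$, where $D$ is the time derivative. The impulse response of $L_c$ is $h_c(t)=te^{-ct}$, $t\ge0$. In the dimensionless form of \cite{TF}, with $Y$ in place of $Y_0$, the model reads
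\begin{equation}\label{eq:JR}
\begin{cases}
L_1Y=jS(X),\qquad X=Y_1-Y_2,\\
L_1Y_1=P+\alpha_2\,j\,S(\alpha_1Y),\\
L_dY_2=d\,\alpha_4\,G\,j\,S(\alpha_3Y),
\end{cases}
\qquad S(s)=\frac1{1+k_0e^{-s}}.
\end{equation}
Here $X$ is the EEG signal and $P$ is a constant input. The $\alpha_i$ are connection probabilities. The numbers $G$ and $d$ are the ratios of the inhibitory to the excitatory synaptic amplitude and decay rate. All parameters other than $P$ are positive.

\paragraph{Numerical values}
From section~\ref{sec:large} on we fix the standard values
\begin{equation}\label{eq:std}
\alpha_1=1,\quad \alpha_2=0.8,\quad \alpha_4=0.25,\quad G=\tfrac{22}{3.25},\quad d=\tfrac12,\quad \log k_0=3.36,
\end{equation}
and vary only $j$, $P$ and $\alpha:=\alpha_3$. The strengths of the two loops satisfy
\[
g_e:=\alpha_2=\tfrac45\;<\;g_i:=d\alpha_4G=\tfrac{11}{13}.
\]

\paragraph{Deviations from saturation}
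Put $R=1-S$ and
\[
u=g_e+\frac{P-Y_1}{j},\qquad v=4g_i-\frac{Y_2}{j},\qquad \ell=4g_i-g_e-\frac Pj,\qquad x=\frac Xj .
\]
Under \eqref{eq:std}, the system \eqref{eq:JR} becomes
\begin{equation}\label{eq:sys}
L_1Y=jS(jx),\quad L_1u=g_eR(Y),\quad L_dv=g_iR(\alpha Y),\quad x=v-u-\ell .
\end{equation}
We write $q=(u,\dot u,v,\dot v)$, and regard $\dot x=\dot v-\dot u$ as a linear function of $q$. We say that $q$ evolves \emph{freely} if $L_1u=L_dv=0$.

\section{Fixed points and stability}\label{sec:fixed}

\begin{theorem}\label{th:gap}
Let $0<d<1$. At every equilibrium of \eqref{eq:JR}, two eigenvalues of the Jacobian matrix have real part greater than $-d$, and the other four have real part less than $-d$.
\end{theorem}

\begin{proof}
The characteristic polynomial is
\[
\chi(\lambda)=(\lambda+1)^4(\lambda+d)^2-K_e(\lambda+d)^2+K_i(\lambda+1)^2,
\]
where $K_e=j^2\alpha_1\alpha_2S'(X)S'(\alpha_1Y)$ and $K_i=j^2dG\alpha_3\alpha_4S'(X)S'(\alpha_3Y)$. We consider it for all $K_e\ge0$ and $K_i>0$.

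First, $\chi(-d)=K_i(1-d)^2\neq0$. Next let $\lambda=-d+i\omega$ with $\omega$ real and nonzero. Then $\zeta=(\lambda+1)^2$ is not real, and $\chi(\lambda)=0$ reads
\[
\omega^2\zeta^2-K_i\zeta-K_e\omega^2=0 .
\]
This real quadratic has positive discriminant, so it has only real roots. Hence $\chi$ never vanishes on the line $\operatorname{Re}\lambda=-d$, and the number of roots to the right of this line does not depend on $(K_e,K_i)$.

For $K_e=0$ and $K_i\to\infty$ the roots are $-1$, counted twice, and four roots asymptotic to the fourth roots of $-K_i$. Exactly two lie to the right of the line.
\end{proof}

The center-unstable manifold of an equilibrium therefore has dimension at most two. Fold-Hopf, double Hopf and triple zero points never occur. Moreover, at a hyperbolic saddle with one unstable direction, the leading stable eigenvalue is real, simple and lies in $(-d,0)$. Such a saddle is never a saddle-focus. Several of the usual routes to chaos are thus closed.

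\section{Influence of a large total connectivity}\label{sec:large}

We follow the orbits from one spike to the next by means of the section
\[
\Sigma=\{X=-j^{0.51},\ \dot X>0\}=\{x=-\sigma,\ \dot x>0\},\qquad \sigma=j^{-0.49}.
\]
By a \emph{spike} we mean an excursion of $x$ from $-\sigma$ to above $\sigma$ and back. During a spike the pyramidal firing rate $S(X)$ goes from almost $0$ to almost $1$ and back.

\begin{theorem}\label{th:henon}
Assume \eqref{eq:std}. There are constants $\alpha_*\in(0,e^{-3.4}]$ and $p_*>0$ and, for all large $j$,
\begin{itemize}
\item a connection probability $\alpha_3(j)$, with $\alpha_3(j)\to\alpha_*$,
\item a nonconstant affine function $\mu\mapsto P_j(\mu)$, with $P_j(\mu)/j\to p_*$,
\item coordinates $(z,y)\in\R\times\R^4$ on $\Sigma$, depending on $j$ and smoothly on $\mu$,
\end{itemize}
with the following property. Let $F_{j,\mu}$ be the first return map to $\Sigma$ for $\alpha_3=\alpha_3(j)$ and $P=P_j(\mu)$. On every compact box of $(z,y,\mu)$, this map is defined for large $j$ and converges in $C^3$, jointly in $(z,y,\mu)$, to
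\[
H_\mu(z,y)=(z^2+\mu+y_1,\,0).
\]
Each return contains one spike and takes a time $(1+o(1))\log j$. The ratio of the values of $\det DF_{j,\mu}$ at any two points of the box tends uniformly to $1$.
\end{theorem}

We first construct an idealized return map and compute its limit. We then compare it with the true one.

\subsection{Recovery after a spike}

When the pyramidal cells are silent, $L_1Y=0$. After a spike we thus expect $Y=jm\,te^{-t}$, for some size $m>0$ and a suitable origin of time. For $jm>e$, define $T>1$ and $\theta$ by
\begin{equation}\label{eq:theta}
jm\,Te^{-T}=1,\qquad \theta=1/T .
\end{equation}
In the shifted time $\tau=t-T$ we have $Y=(1+\theta\tau)e^{-\tau}$. The size of the spike now appears only through the small number $\theta$.

Fix a smooth function $\psi\ge1/4$ which equals $1+s$ for $s\ge-1/2$ and is constant for $s\le-1$. Put $Y_\theta(\tau)=\psi(\theta\tau)e^{-\tau}$ and
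\begin{gather*}
U=g_e\int_0^\infty h_1(t)R\bigl(Y_\theta(\tau-t)\bigr)dt,\qquad
V=g_i\int_0^\infty h_d(t)R\bigl(\alpha Y_\theta(\tau-t)\bigr)dt,\\
\Phi=V-U,\qquad \Gamma=(U,U_\tau,V,V_\tau).
\end{gather*}
We call $\Phi(\tau,\theta,\alpha)$ the \emph{recovery profile}. Since $Y_\theta\ge e^{-\tau}/4$ and the derivatives of $R$ decay exponentially, these functions are smooth. All their derivatives are bounded when $\tau$ is bounded above, $|\theta|\le1$, and $\alpha$ lies in a compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:shoulder}
There are $\alpha_*\in(0,e^{-3.4}]$ and $\tau_*\in\R$ such that:
\begin{enumerate}
\item[(i)] $\Phi_\tau(\cdot,0,\alpha_*)\ge0$, and $\Phi_\tau=\Phi_{\tau\tau}=0$ at $(\tau_*,0,\alpha_*)$.
\item[(ii)] $\kappa:=\frac12\Phi_{\tau\tau\tau}(\tau_*,0,\alpha_*)>0$.
\item[(iii)] $E:=\Phi_\theta(\tau_*,0,\alpha_*)>0$.
\item[(iv)] For $(\theta,\alpha)$ near $(0,\alpha_*)$, let $\hat\tau(\theta,\alpha)$ be the zero of $\Phi_{\tau\tau}$ near $\tau_*$, and let $\varrho(\theta,\alpha)$ be the value of $\Phi_\tau$ there. Then $\varrho(0,\cdot)$ takes both signs in every neighborhood of $\alpha_*$.
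\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta=0$. Write $Z=e^{-\tau}$, $W=\alpha Z$ and $\Delta=-\log\alpha$, and set
\[
\gamma(\tau)=g_eZS'(Z),\quad \beta(\tau)=g_iWS'(W),\quad u_1=U_\tau=h_1*\gamma,\quad v_1=V_\tau=h_d*\beta .
\]
A change of variables gives
\begin{equation}\label{eq:u1v1}
u_1=g_e\int_Z^\infty h_1\Bigl(\log\frac sZ\Bigr)S'(s)\,ds,\qquad
v_1=g_i\int_W^\infty h_d\Bigl(\log\frac sZ+\Delta\Bigr)S'(s)\,ds .
\end{equation}

(i) For $t>0$ and $0\le\Delta\le3.4$, the inequality $e^{t/2}\ge et/2$ yields
\[
\frac{h_d(t+\Delta)}{h_1(t)}=\Bigl(1+\frac\Delta t\Bigr)e^{t/2}e^{-\Delta/2}\ge\Bigl(1+\frac{e\Delta}2\Bigr)e^{-\Delta/2}\ge1 .
\]
The last step follows from the convexity of $e^{\Delta/2}$ and from $1+1.7e>5.6>e^{1.7}$. As $g_i>g_e$, we conclude that
\begin{equation}\label{eq:mono}
\Phi_\tau(\cdot,0,\alpha)>0\qquad\text{for } e^{-3.4}\le\alpha\le1 .
\end{equation}
On the other hand, for fixed $\tau$, dominated convergence in \eqref{eq:u1v1} shows that $v_1\to0$ as $\alpha\to0$. So the open set of $\alpha\in(0,1)$ for which $\Phi_\tau$ takes a negative value is not empty. Let $\alpha_*$ be its supremum. Then $0<\alpha_*\le e^{-3.4}$, and $\Phi_\tau\ge0$ for $\alpha_*\le\alpha\le1$.

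Uniformly for $\alpha$ near $\alpha_*$, we have $\Phi_\tau>0$ when $|\tau|$ is large. Indeed, as $\tau\to-\infty$ we have $\beta/\gamma\to\infty$, while $h_d\ge h_1$. As $\tau\to+\infty$, \eqref{eq:u1v1} gives $u_1=O(\tau^2e^{-\tau})$ and $v_1\ge ce^{-\tau/2}$ with $c>0$. Hence there are $\alpha^{(n)}\uparrow\alpha_*$ and a convergent sequence $\tau_n\to\tau_*$ with $\Phi_\tau(\tau_n,0,\alpha^{(n)})<0$. The nonnegative function $\Phi_\tau(\cdot,0,\alpha_*)$ vanishes at $\tau_*$, which proves (i).

(ii) This is proved in appendix~\ref{app:nondeg}.

(iii) At $\theta=0$ we have $\partial_\theta Y_\theta=-\tau\,\partial_\tau Y_\theta$. Therefore
\[
U_\theta=-\int_0^\infty h_1(t)(\tau-t)\gamma(\tau-t)\,dt,
\]
and similarly for $V_\theta$. Since $th_c(t)$ is twice the convolution of $h_c$ with $e^{-ct}$,
\[
\Phi_\theta=-\tau\Phi_\tau+2\int_0^\infty\bigl[e^{-dt}v_1(\tau-t)-e^{-t}u_1(\tau-t)\bigr]dt .
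\]
At $(\tau_*,0,\alpha_*)$ the first term vanishes. The integrand is positive, because $v_1\ge u_1>0$ by (i) and $d<1$.

(iv) By (ii), $\hat\tau$ is smooth, and $\varrho$ is the minimum of $\Phi_\tau$ over a fixed interval around $\tau_*$. Thus $\varrho(0,\alpha^{(n)})<0$ for large $n$, while $\varrho(0,\alpha)\ge0$ for $\alpha\ge\alpha_*$. The function $S'$ is holomorphic and decays exponentially in a thin sector around the positive axis. So $u_1$, $v_1$ and $\varrho(0,\cdot)$ are real analytic. The zero $\alpha_*$ of $\varrho(0,\cdot)$ is therefore isolated, and $\varrho(0,\cdot)>0$ just to its right.
\end{proof}

\subsection{Size of a spike}

As soon as the pyramidal cells fire, $Y$ becomes large and $q$ evolves almost freely. Along the free evolution starting from $q$,
\begin{equation}\label{eq:quot}
\frac{x(t)-x(0)}t=\dot x(q)+\tfrac12a(q)\,t+O(t^2),\qquad a(q)=2\dot u+u-2d\dot v-d^2v .
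\end{equation}
At $q_*=\Gamma(\tau_*,0,\alpha_*)$ we have $\dot x(q_*)=0$. Since also $\Phi_{\tau\tau}=0$ there,
\[
a(q_*)=g_eR(e^{-\tau_*})-g_iR(\alpha_*e^{-\tau_*})<0 .
\]
By the implicit function theorem, for $q$ near $q_*$ the quotient \eqref{eq:quot} has a unique small zero $t=w(q)$. It is analytic in $q$ and vanishes on $\{\dot x=0\}$. When $\dot x(q)>0$ it is the duration of the idealized spike.

Solving $L_1Y=j$ from zero data for a time $w$ gives
\begin{equation}\label{eq:endpulse}
Y/j=1-(1+w)e^{-w},\qquad (Y+\dot Y)/j=1-e^{-w}.
\end{equation}
The solution of $L_1Y=0$ with data $(Y,\dot Y)$ is a translate of $jm\,te^{-t}$, where
\begin{equation}\label{eq:size}
jm=(Y+\dot Y)\exp\bigl(Y/(Y+\dot Y)\bigr).
\end{equation}
For the data \eqref{eq:endpulse} this gives $m=(1-e^{-w})\exp\bigl(1-\frac{w}{e^w-1}\bigr)=w+O(w^2)$. Taking $w=w(q)$, we obtain an analytic function near $q_*$ of the form
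\begin{equation}\label{eq:m}
m(q)=b(q)\,\dot x(q),\qquad b\text{ analytic},\qquad b_*:=b(q_*)=2/|a(q_*)|>0 .
\end{equation}

\subsection{Choice of the parameters}

For large $j$ define the small number $\eps>0$ by
\[
j\eps=e^{1/\eps^2},\qquad\text{so that }\eps\sim(\log j)^{-1/2}.
\]
In \eqref{eq:theta}, the size $m=\eps^3$ then corresponds to $\theta=\eps^2$.

By \eqref{eq:m}, the function $m(\Gamma(\hat\tau(\theta,\alpha),\theta,\alpha))$ is $\varrho(\theta,\alpha)$ times a positive continuous factor. Lemma~\ref{lem:shoulder}(iv) and the intermediate value theorem give $\alpha=\alpha_3(j)\to\alpha_*$ for which this function equals $\eps^3$ at $\theta=\eps^2$. We fix this $\alpha$ and drop it from the notation. Put
\[
\tau_0=\hat\tau(\eps^2),\quad q^0=\Gamma(\tau_0,\eps^2),\quad \ell_0=\Phi(\tau_0,\eps^2),\quad \delta=\Phi_\tau(\tau_0,\eps^2).
\]
Then $m(q^0)=\eps^3$ and $\delta\sim\eps^3/b_*$. Let $Y^0$ and $\dot Y^0$ be the value and the derivative of $Y_{\eps^2}$ at $\tau_0$. Note that $\dot Y^0\to-e^{-\tau_*}\ne0$.

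A point of $\Sigma$ is determined by $(Y,\dot Y,u,\dot u,\dot x)$, since $v=u+\ell-\sigma$ and $\dot v=\dot u+\dot x$. With $\Lambda=Eb_*^2\kappa>0$, we define $(z,y)$ and $\mu$ by
\begin{equation}\label{eq:chart}
\begin{aligned}
Y&=Y^0+\eps^2\dot Y^0z/\Lambda, & \dot x&=\delta+\eps^4\kappa(z^2+y_1)/\Lambda^2,\\
(\dot Y,u,\dot u)&=(\dot Y^0,u^0,\dot u^0)+\eps^{3/2}(y_2,y_3,y_4),\quad & \ell&=\ell_0+\eps^5\mu/(b_*\Lambda).
\end{aligned}
\end{equation}
The input is $P_j(\mu)=j(4g_i-g_e-\ell)$. Thus $P_j(\mu)/j$ tends to $p_*=4g_i-g_e-\Phi(\tau_*,0,\alpha_*)$. This number is positive, because $\Phi(\cdot,0,\alpha_*)$ increases to $(4g_i-g_e)R(0)$.

\subsection{The spike-to-spike map}

The \emph{idealized map} $F^{\rm id}_{j,\mu}$ is defined as follows. Given a point of $\Sigma$, compute $m(q)$, and then $\theta=\theta(q)$ from \eqref{eq:theta}. Solve $\Phi(\tau,\theta)=\ell$ for $\tau$ near $\tau_0$. The image is the point of $\Sigma$ with
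\[
(Y,\dot Y,u,\dot u,\dot x)=(Y_\theta,\partial_\tau Y_\theta,U,U_\tau,\Phi_\tau)\quad\text{evaluated at }(\tau,\theta).
\]
From now on $(z,y,\mu)$ ranges over a fixed compact box.

\begin{lemma}\label{lem:ideal}
For large $j$ the idealized map is well defined, and $\theta(q)=\eps^2+O(\eps^5)$. Moreover $F^{\rm id}_{j,\mu}\to H_\mu$ in $C^3$, jointly in $(z,y,\mu)$.
\end{lemma}

\begin{proof}
All the estimates below hold in $C^3$. By \eqref{eq:chart}, $q-q^0=O(\eps^{3/2})$. So \eqref{eq:m} gives
\[
\log\frac{m(q)}{\eps^3}=\log\frac{\dot x}\delta+O(\eps^{3/2})=\eps\,\frac{b_*\kappa}{\Lambda^2}(z^2+y_1)+o(\eps).
\]
By \eqref{eq:theta}, the derivative of $\theta$ with respect to $\log m$ is $-\theta^2/(1-\theta)$, and the higher derivatives are $O(\theta^3)$. Hence
\[
\theta=\eps^2+\eps^5\vartheta,\qquad \vartheta=-\frac{b_*\kappa}{\Lambda^2}(z^2+y_1)+o(1).
\]
Write $\tau=\tau_0+\eps^2\zeta/\Lambda$. At $(\tau_0,\eps^2)$ we have $\Phi_\tau=\delta$ and $\Phi_{\tau\tau}=0$. On bounded sets of $(\zeta,\vartheta)$, Taylor's formula therefore gives
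\[
\frac{\Phi(\tau,\theta)-\ell_0}{\eps^5}\to\frac{\zeta}{b_*\Lambda}+E\vartheta,\qquad
\frac{\Phi_\tau(\tau,\theta)-\delta}{\eps^4}\to\frac{\kappa\zeta^2}{\Lambda^2},
\]
together with all derivatives. By the first limit and the implicit function theorem, the equation $\Phi=\ell$ has the solution
\[
\zeta=\mu-b_*\Lambda E\vartheta+o(1)=\mu+z^2+y_1+o(1).
\]
Let $(\bar z,\bar y)$ be the coordinates of the image. Since $Y_\theta(\tau)=Y^0+\eps^2\dot Y^0\zeta/\Lambda+O(\eps^4)$, we have $\bar z=\zeta+o(1)$. The second limit gives $\bar y_1=\zeta^2-\bar z^2+o(1)=o(1)$. Finally $(\partial_\tau Y_\theta,U,U_\tau)$ differs from $(\dot Y^0,u^0,\dot u^0)$ by $O(\eps^2)$, so $\bar y_2,\bar y_3,\bar y_4$ are $O(\eps^{1/2})$.
\end{proof}

The rescaling \eqref{eq:chart} magnifies errors only by powers of $\log j$. The effects that we have left out are negative powers of $j$, and appendix~\ref{app:approx} uses this to prove the following lemma.

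\begin{lemma}\label{lem:approx}
For large $j$ the first return map is defined on the box, and $\|F_{j,\mu}-F^{\rm id}_{j,\mu}\|_{C^3}=O(j^{-c})$ for some $c>0$, jointly in $(z,y,\mu)$. Each return contains one spike and takes the time $\eps^{-2}+\tau_*+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:henon}]
After Lemmas~\ref{lem:ideal} and~\ref{lem:approx}, only the claim on determinants remains. The vector field has divergence $-4-2d=-5$, and the change of coordinates \eqref{eq:chart} has constant Jacobian. By Liouville's formula,
\[
\det DF_{j,\mu}=e^{-5t_{\rm ret}}\,\dot x(0)/\dot x(t_{\rm ret}),
\]
where $t_{\rm ret}$ is the return time. Both velocities are $(1+o(1))\delta$, and $t_{\rm ret}$ varies by $o(1)$ over the box.
\end{proof}

\section{Applications: irregular spikes without noise}\label{sec:appl}

An SRB measure is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds \cite{Young}.

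\begin{theorem}\label{th:chaos}
Assume \eqref{eq:std}, and let $\alpha_3=\alpha_3(j)$ be as in Theorem~\ref{th:henon}.
\begin{enumerate}
\item[(A)] For every $n\ge1$ and all $j$ large enough, depending on $n$, there is an interval of inputs $P$ for which \eqref{eq:JR} has an exponentially stable cycle with exactly $n$ spikes in its minimal period.
\item[(B)] For all large $j$ there is an input $P$ for which the return map has a hyperbolic invariant set conjugate to the full shift on two symbols. This set persists under small changes of all the parameters.
\item[(C)] For all large $j$ there is a set of inputs $P$ of positive Lebesgue measure for which the return map has an attractor carrying an ergodic SRB measure. For each such input, a set of initial conditions of positive volume in $\R^6$ gives orbits that have a positive Lyapunov exponent and whose returns to $\Sigma$ are distributed according to this measure.
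\end{enumerate}
\end{theorem}

Part (C) uses the main theorem of Wang and Young \cite[section 1]{WY}, in the following special case. We include a bound on determinants because some formulations of the theory require it \cite[section 4]{OS}.

\medskip\noindent\textbf{Theorem (Wang and Young).} \emph{Let $I$ be a compact interval and $B$ a closed Euclidean ball centered at $0$. Let $\mathcal F_\mu:I\times B\to\operatorname{int}I$ be a $C^3$ family, and put $f_\mu=\mathcal F_\mu(\cdot,0)$. Suppose that at $\mu=\mu_*$:}
\begin{enumerate}
\item \emph{$f_{\mu_*}$ has negative Schwarzian derivative, only repelling periodic orbits, and a single critical point $c$, which is nondegenerate and whose forward iterates stay away from $c$;}
\item \emph{the critical value $f_\mu(c)$, and the continuation of the point $f_{\mu_*}(c)$ with the same itinerary, have different derivatives in $\mu$;}
\item \emph{$\partial_y\mathcal F_{\mu_*}(c,0)\ne0$.}
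\end{enumerate}
\emph{Consider $C^3$ families of embeddings of $I\times B$ into itself whose Jacobian determinants vary by at most a fixed factor. Every such family that is sufficiently $C^3$-close to $(\mathcal F_\mu,0)$ has an SRB measure for a set of $\mu$ of positive Lebesgue measure.}

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
Each $F_{j,\mu}$ is an embedding, being a first return map to a transverse section. Let $f_\mu(z)=z^2+\mu$.

(A) For each $n$ there is a real $\mu$ for which $0$ has minimal period $n$ under $f_\mu$ \cite{MS}. The corresponding orbit of $H_\mu$ has all its multipliers equal to zero. It persists under $C^1$ perturbation as an attracting orbit of minimal period $n$, and each return contains one spike.

(B) Take $\mu=-10$ and the two boxes $\{2\le\pm z\le4,\ |y|\le1\}$. The first component of $H_\mu$ is at most $-5$ when $|z|=2$, and at least $5$ when $|z|=4$. The other components vanish. So the image of each box crosses both boxes. The derivative maps the cone $|dy|\le|dz|$ to the $z$-axis and expands $|dz|$ there by a factor of at least $3$. Its kernel is transverse to this cone. Every $C^1$-close embedding thus satisfies the crossing and cone conditions for a horseshoe \cite{KH}. These conditions are open, and for fixed $j$ the return map depends smoothly on all the parameters.

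(C) Let $\mu_*\approx-1.5437$ be the real root of $\mu^3+2\mu^2+2\mu+2$. Take $I=[-1.7,1.7]$, $B=\{|y|\le0.1\}$ and $\mathcal F_\mu=z^2+\mu+y_1$. For $\mu$ near $\mu_*$ this maps $I\times B$ into the interior of $I$.

Let $p(\mu)=(1-\sqrt{1-4\mu})/2$, a fixed point of $f_\mu$. At $\mu_*$ it is repelling, since $2p\approx-1.68$. Moreover $f_{\mu_*}^2(0)=-p$ and $f_{\mu_*}^3(0)=p$. A nonrepelling cycle of a real quadratic map attracts the critical point \cite{MS}, so condition 1 holds. Condition 2 says that the relation $f_\mu^2(0)=-p(\mu)$ is broken with nonzero speed, and indeed
\[
\frac{d}{d\mu}\bigl(\mu^2+\mu+p(\mu)\bigr)=2\mu+1+\frac1{\sqrt{1-4\mu}}<-1\qquad\text{at }\mu_* .
\]
Condition 3 holds because $\partial_{y_1}\mathcal F_\mu=1$. By Theorem~\ref{th:henon}, the result of Wang and Young applies to $F_{j,\mu}$ for all large $j$. As $P_j$ is affine and nonconstant, we obtain SRB measures for a set of inputs of positive measure. They are carried by the attractor $\bigcap_{n\ge0}F_{j,\mu}^n(I\times B)$.

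Since $DH_\mu$ has rank one, $DF_{j,\mu}$ uniformly contracts two-dimensional areas for large $j$. So all Lyapunov exponents but the first are negative. An SRB measure without zero exponents has an ergodic component that is again SRB. The stable manifolds of the typical points of this component fill a set of positive volume in $\Sigma$ \cite{PS,Young}. The orbits through this set fill a set of positive volume in $\R^6$.
\end{proof}

\section{A minimal model?}

Theorem~\ref{th:gap} supports the local part of the proposal of \cite{TF}. However degenerate an equilibrium may be, two variables suffice to describe its bifurcations when $d<1$. Theorem~\ref{th:chaos} shows that no planar flow represents the model for all connectivities, even with the standard time constants and sigmoid. In the regime studied here, the minimal model is the quadratic map.

Two features of the standard values enter the construction directly. The inequality $g_e<g_i$ makes a slow threshold crossing produce a short spike, which is the source of the fold. The inequality $d<1$ makes the recovery sensitive to the size of the previous spike, by Lemma~\ref{lem:shoulder}(iii). Slow inhibition is thus used both to prove that the equilibria are planar and to prove that the spikes can be chaotic.

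\section{Conclusion}

A single Jansen--Rit column with constant input can spike chaotically, although each of its equilibria bifurcates like a planar system. The chaos is proved only for large $j$ and a tuned value of $\alpha_3$. The convergence is logarithmic, and we have no explicit threshold for $j$. On the attractors that we construct, the interspike intervals fluctuate by an amount that tends to zero as $j\to\infty$.

At the standard value $\alpha_3=0.25$, \eqref{eq:mono} shows that the recovery profile has no shoulder, so this mechanism is absent. We do not know whether a Poincar\'e--Bendixson theorem holds at that value.

\appendix

\section{Nondegeneracy of the shoulder}\label{app:nondeg}

We prove Lemma~\ref{lem:shoulder}(ii), with the notation of its proof. Everything is evaluated at $(\tau_*,0,\alpha_*)$, so $W\le e^{-3.4}Z$. Since $v_1-u_1=\Phi_\tau$ is nonnegative, $\kappa\ge0$. Suppose that $\kappa=0$. Then $v_1-u_1$ and its first three derivatives vanish at $\tau_*$. We derive two incompatible bounds on $Z$.

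\paragraph{A lower bound}
Put $n(s)=s(2S(s)-1)$. Then $\gamma'=(n(Z)-1)\gamma$ and $\beta'=(n(W)-1)\beta$. We also have $L_1u_1=\gamma$, $L_dv_1=\beta$ and $L_1=L_d+(D+\frac12)+\frac14$. The equality $(D+\frac12)L_1(v_1-u_1)=0$ at $\tau_*$ therefore reads
\[
\bigl(n(Z)-\tfrac12\bigr)\gamma=\bigl(n(W)+\tfrac12\bigr)\beta+\tfrac14\bigl(D+\tfrac12\bigr)v_1 .
\]
The last term is positive, since $(D+\frac12)v_1$ is the convolution of $\beta$ with $e^{-t/2}$. If $W\le1/2$, then $n(W)\ge-1/2$. It follows that $n(Z)>0$, that is, $Z>\log k_0$. If $W>1/2$, then $Z>e^{3.4}/2$. In both cases
\begin{equation}\label{eq:Zlow}
Z>3.36,\qquad\text{and so } R(Z)<\tfrac12 .
\end{equation}

\paragraph{An upper bound}
Let $M_e$ and $M_i$ be the means of the probability densities on $t>0$ proportional to $S'(Ze^t)$ and to $e^{t/2}S'(We^t)$. From $(D+c)h_c=e^{-ct}$ we get $u_1'/u_1+1=1/M_e$ and $v_1'/v_1+\frac12=1/M_i$. As $u_1=v_1$ and $u_1'=v_1'$,
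\begin{equation}\label{eq:means}
1/M_e=\tfrac12+1/M_i .
\end{equation}

Multiplying a density by an increasing function, and renormalizing, increases its mean. We multiply the first density by $e^t$, put $s=Ze^t$, and use $\log(s/Z)\le(s-Z)/Z$. By \eqref{eq:Zlow},
\[
M_e\le\frac{1}{ZR(Z)}\int_Z^\infty(s-Z)S'(s)\,ds=\frac{-\log(1-R(Z))}{ZR(Z)}\le\frac{2\log2}Z\le\frac1{0.72\,Z}.
\]

Restricting the second density to $[0,2]$ decreases its mean. Since $S''/S'\ge-1$, its logarithmic derivative on this interval is at least $-\nu$, where $\nu=e^2W\le Z/4$. So $M_i$ is at least the mean of the density proportional to $e^{-\nu t}$ on $[0,2]$:
\[
M_i\ge\frac1\nu-\frac2{e^{2\nu}-1}\ge\frac1\nu-\frac1{\nu+\nu^2}=\frac1{1+\nu}.
\]
Now \eqref{eq:means} gives $0.72\,Z\le1.5+0.25\,Z$, hence $Z<3.2$. This contradicts \eqref{eq:Zlow}.\qed

\section{Comparison with the idealized map}\label{app:approx}

We prove Lemma~\ref{lem:approx}. Call a quantity \emph{negligible} if its $C^3$ norm is $O(j^{-c})$ for some $c>0$, and \emph{flat} if this holds for every $c>0$. The norms are taken in $(z,y,\mu)$, and also in time when the quantity depends on it.

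Every fixed power of $\eps$ or $\delta$ is $j^{o(1)}$. Negligible errors therefore remain negligible under the change of coordinates \eqref{eq:chart}. They also remain negligible when a crossing time is found by the implicit function theorem, provided that the crossing speed is at least a constant times $\delta$.

We follow an orbit of \eqref{eq:sys} that starts in the box at $t=0$. Its initial velocity is $\dot x=(1+o(1))\delta$. In $w(q)$, $m(q)$ and $\theta(q)$, the letter $q$ denotes the initial state. Note that $w(q)\sim m(q)\sim\eps^3$.

\subsection{Onset of the spike}

While $x$ goes from $-\sigma$ to $\sigma$, we use $x$ as the independent variable. The unknowns are $u$, $\dot u$, $\dot x$ and
\[
\xi=j^{-0.04}Y,\qquad \eta=j^{-0.52}\dot Y .
\]
The last two satisfy
\[
\frac{d\xi}{dx}=\frac{j^{0.48}\eta}{\dot x},\qquad
\frac{d\eta}{dx}=\frac{j^{0.48}S(jx)-2\eta-j^{-0.48}\xi}{\dot x}.
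\]
The other equations involve $\xi$ only through $R(j^{0.04}\xi)$ and $R(\alpha j^{0.04}\xi)$, whose $C^3$ norms are $O(j^{0.12})$. The factor $S(jx)$ depends only on the independent variable, and is never differentiated.

Consider the region where $|\xi|,|\eta|\le1$, where $u$ and $\dot u$ are bounded, and where $\delta/2\le\dot x\le2\delta$. There the right-hand sides, and their derivatives of order at most three in the unknowns and in $\ell$, are $O(j^{0.48+o(1)})$. The interval has length $2j^{-0.49}$. Hence the orbit stays in this region, and the transition map differs from the identity by $O(j^{-0.01+o(1)})$ in $C^3$. In particular, the exit time $t_1$, the change in $q$, and the values of $Y/j$ and $\dot Y/j$ at $t_1$ are all negligible.

On $[t_1-\sigma,t_1]$ we have $x\ge\sigma/2$, so $S(jx)\ge1/2$. Since $S>0$ at all times, variation of constants gives
\begin{equation}\label{eq:sat}
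Y(t)\ge\frac j2\int_{t_1-\sigma}^{t_1}h_1(t-s)\,ds-O(1)\ge\frac{j\sigma^2}{4e}-O(1)\ge j^{0.01}
\end{equation}
for $t_1\le t\le1$.

\subsection{The spike and its end}

We now use the variables $(Y/j,\dot Y/j,q)$. Where $x\ge\sigma/2$ and $Y\ge j^{0.01}$, the vector field differs by flat terms from the linear system in which $L_1(Y/j)=1$ and $q$ evolves freely. Here $\ddot x=a(q_*)+o(1)<0$. By \eqref{eq:quot} and \eqref{eq:sat}, the orbit returns to $x=\sigma$ with velocity $-(1+o(1))\delta$, after a time that differs negligibly from $w(q)$.

From $x=\sigma$ to $x=-\sigma$ we again use $x$ as the independent variable. By \eqref{eq:sat}, the right-hand sides now have $C^3$ norm at most $j^{o(1)}$ in the unknowns. This passage therefore has a negligible duration and a negligible effect.

Let $t_2=o(1)$ be the time at which the spike ends. At $t_2$ we have $x=-\sigma$, $\dot x=-(1+o(1))\delta$ and $q(t_2)=q_*+o(1)$. The $C^3$ norm of $q(t_2)$ is bounded, and \eqref{eq:endpulse} holds with $w=w(q)$ up to negligible terms.

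\subsection{The silent phase}

We first delete the term $jS(jx)$ from \eqref{eq:sys} for $t\ge t_2$. Then
\[
Y=j\tilde m\,(t-t_3)e^{-(t-t_3)},
\]
where $t_3=o(1)$ and, by \eqref{eq:size}, $\tilde m-m(q)$ is negligible. Let $\tilde T$ and $\tilde\theta$ correspond to $\tilde m$ in \eqref{eq:theta}. Then $\tilde\theta-\theta(q)$ is negligible, and Lemma~\ref{lem:ideal} gives $\tilde T=\eps^{-2}+O(\eps)\sim\log j$. With $\tau=t-t_3-\tilde T$, we have $Y=Y_{\tilde\theta}(\tau)$ for $\tau\ge-\tilde T/2$.

\paragraph{From $t=t_2$ to $\tau=-\tilde T/2$}
On this stretch $Y\ge j^{1/3}$. Indeed $Y$ is unimodal, and its values at the two ends are of order $j\eps^6$ and $e^{\tilde T/2}$. So $q$ evolves freely up to flat terms. For the free evolution, with $s=t-t_2$ and coefficients evaluated at $t_2$,
\[
e^s\dot x(t_2+s)=\Bigl(\dot v-\bigl(\tfrac12\dot v+\tfrac14v\bigr)s\Bigr)e^{s/2}-\dot u+(\dot u+u)s .
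\]
The second derivative of the right-hand side is
\[
-\tfrac14e^{s/2}\Bigl(\dot v+v+\bigl(\tfrac12\dot v+\tfrac14v\bigr)s\Bigr).
\]
It is negative, because $v$ and $\dot v$ are positive near $q_*$. The first derivative at $s=0$ is $a(q_*)+o(1)<0$. Hence $\dot x(t_2+s)\le-\frac12\delta e^{-s}$ along the free evolution. Allowing for the flat terms, $x$ decreases for $s\le1$, and stays below $-\sigma-\delta/4$ on the rest of the stretch.

\paragraph{From $\tau=-\tilde T/2$ to the next spike}
For all $\tau\le-\tilde T/2$ we have $Y_{\tilde\theta}\ge j^{1/3}$, so $\Gamma(-\tilde T/2,\tilde\theta)$ is flat. At this time $q$ has decayed to $O(j^{-1/4+o(1)})$ in $C^3$. Afterwards $q$ and $\Gamma(\cdot,\tilde\theta)$ receive the same inputs, so their difference evolves freely and remains negligible. In particular $x=\Phi(\tau,\tilde\theta)-\ell$ up to a negligible term.

Fix $r>0$ such that $\Phi_{\tau\tau\tau}(\cdot,0,\alpha_*)>0$ on $J=[\tau_*-r,\tau_*+r]$. For $\tau\le\tau_*-r$, Lemma~\ref{lem:shoulder}(i) and the bounds on the derivatives of $\Phi$ give
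\[
x\le\Phi(\tau_*-r,0,\alpha_*)-\Phi(\tau_*,0,\alpha_*)+o(1),
\]
which is below a negative constant. On $J$ the minimum of $\Phi_\tau(\cdot,\eps^2)$ is $\delta$, and $\tilde\theta=\eps^2+O(\eps^5)$. So $\dot x\ge\delta/2$ on $J$.

It follows that $x$ reaches $-\sigma$ exactly once in $J$, at a value of $\tau$ that differs negligibly from the solution of $\Phi(\tau,\theta(q))=\ell$. This is the first return to $\Sigma$. The point reached differs negligibly from the image under $F^{\rm id}_{j,\mu}$. The return time is $t_3+\tilde T+\tau=\eps^{-2}+\tau_*+o(1)$.

\paragraph{Restoring the deleted term}
The term $jS(jx)$ is flat on $\{x\le-\sigma/2\}$. Without it, the vector field in the variables $(Y,\dot Y,q)$ has derivatives of every positive order bounded independently of $j$. The silent phase lasts $O(\log j)$, and the data at $t_2$ have $C^3$ norm bounded by a power of $j$. Gronwall's inequality, applied to the system and to its variational equations, therefore loses only a power of $j$. So the true orbit differs from the one just described by flat terms as long as it stays in $\{x\le-\sigma/2\}$. By continuity it stays there until the return, and all the conclusions above hold for it.\qed

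\end{document}
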